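# Log-concavity and the Local Convergence of Simultaneous Backfitting for Generalised Additive Models with Unknown Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Pan, Lv and Zhang fit the model $E(Y|\mathbf X)=m\{g_1(X_1)+\cdots+g_d(X_d)\}$, with $m$ unknown, by an iteration that updates all components at once and has no step size. We ask when such an iteration converges. We study a trimmed version with an unweighted link step, under smoothness conditions and with at least two components whose derivatives do not vanish. Local convergence is decided by whether one eigenvalue lies below or above 2. It lies below 2, for every link, variance function and dimension, if the variables $g_j(X_j)$ are independent with log-concave densities. Conversely, for $d\ge3$, any component that is not log-concave makes the iteration unstable when combined with suitable independent linear components and a steep logistic link. There are also linear models in which the iteration converges locally when the link is estimated, yet is unstable when the true link is supplied. The step size $2/d$ always gives local convergence, and is sharp for $d\ge3$. In the stable cases the limiting components have uniform error $O_p\{(\log n/n)^{2/5}\}$.

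*Key words and phrases:* Backfitting; Efron's monotonicity theorem; Jacobi iteration; Log-concavity; Quasi-likelihood; Unknown link function.

## 1 Introduction

Additive and generalised additive models are usually fitted by backfitting (Hastie and Tibshirani, 1990). The classical algorithms update one component at a time and treat the link as known. Their convergence has been studied by Buja *et al.* (1989), Opsomer and Ruppert (1997), Mammen *et al.* (1999), Yu *et al.* (2008) and Xia (2009), among others.

When the link $m$ is unknown, the model is

$$E(Y|\mathbf X)=m(U),\qquad U=Z_1+\cdots+Z_d,\qquad Z_j=g_j(X_j).\tag{1.1}$$

Horowitz (2001) estimated it by kernel methods. Horowitz and Mammen (2007) obtained optimal $L_2$ rates by penalised least squares, and Horowitz and Mammen (2011) gave pointwise limit theory under additional smoothness. Lin, Pan, Lv and Zhang (2017, LPLZ) proposed a quasi-likelihood iteration in which every step has a closed form.

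Formula (2.8) of LPLZ has an unusual feature. All $d$ components are computed from the same residuals, and each takes a full step. Updates of this Jacobi type tend to overshoot, because several components correct the same error. Simultaneous schemes are therefore normally averaged or given a small step, as in Tibshirani (2017) or, for additive index models with a given link and a fixed basis, Peng *et al.* (2026). LPLZ nevertheless report convergence in almost all their simulations, and they sketch a proof of local convergence when $\sup|\dot m|<1$. That condition cannot be the explanation, since it can always be arranged by changing the units of $Y$.

This paper asks when the undamped iteration converges, and whether having to estimate the link helps or hurts. Re-estimating the link removes from the error everything that is a function of $U$. What matters is then the dependence among the $Z_j$ *given their sum*. For independent log-concave variables this dependence is negative, and it is exactly mild enough to prevent overshooting in every dimension. We prove this together with a converse. The results concern the nonlinear sample iteration, with the modifications listed in Section 2.3.

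Several ingredients are classical. The threshold 2 is that of the Jacobi method for linear systems, and eliminating a block of parameters is the variable projection idea of Golub and Pereyra (1973). Our key inequality, Proposition 1, has analogues with the same constant on the sphere (Carlen *et al.*, 2004), for Dirichlet laws (Barthe *et al.*, 2011), and for negatively correlated binary variables with a fixed sum (Anari *et al.*, 2020). We derive it from the monotonicity theorem of Efron (1965) and the familiar passage from a Lipschitz bound to a spectral bound (see Ollivier, 2009). We are not aware of an earlier convergence criterion for backfitting with an unknown link, or of an earlier connection between backfitting and log-concavity of the components.

Section 2 defines the iteration. The theorems are in Section 3, and Section 4 works out three examples. Section 5 discusses limitations. Notation and proofs are in the Appendices.

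## 2 Estimation procedure

Let $(Y_i,\mathbf X_i)$, $i=1,\dots,n$, be an i.i.d. sample from (1.1), with $\mathbf X\in[0,1]^d$ and $d\ge2$. As in LPLZ, the components are normalised by

$$E(Z_j)=0,\quad j=1,\dots,d,\qquad \sum_{j=1}^d \mathrm{Var}(Z_j)=1.\tag{2.1}$$

Let $[u_-,u_+]$ be the range of $U$, and let $V$ be a working variance function. Let $\tau$ be a trimming function that is positive exactly on an open interval $J$. For a $d$-tuple $a$ of functions, write $a_+(\mathbf x)=\sum_ja_j(x_j)$. One sweep starts from a current value $\zeta$ of $\mathbf g=(g_1,\dots,g_d)$, with fitted indices $\hat U_i=\zeta_+(\mathbf X_i)$.

### 2.1 The link step

For $u\in\bar J$, let $(\hat m(u),\hat\rho(u))$ be the minimiser over $(b_0,b_1)$ of

$$\sum_{i=1}^n\{Y_i-b_0-b_1(\hat U_i-u)\}^2K\{(\hat U_i-u)/h\}.\tag{2.2}$$

Put $\hat v=\tau\hat\rho/V(\hat m)$ and $\hat w=\hat v\hat\rho$ on $J$, and set both to zero elsewhere.

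### 2.2 The component step

For each $j$ and $x\in[0,1]$, put $s_i=(X_{ij}-x)/h$. Let $f_j(x)$ be the first entry of the solution $\theta\in\mathbb R^2$ of

$$\sum_{i=1}^nK(s_i)\binom1{s_i}\Big[\hat w(\hat U_i)\{\zeta_j(X_{ij})-(1,s_i)\theta\}+\hat v(\hat U_i)\{Y_i-\hat m(\hat U_i)\}\Big]=0.\tag{2.3}$$

### 2.3 The iteration

Fix a step size $\gamma\in(0,1]$ and form $y=(1-\gamma)\zeta+\gamma f$. Subtract from each $y_j$ its sample mean, and divide all of them by the square root of the sum of their sample variances. Call the result $\Phi(\zeta)$. The algorithm is

$$\mathbf g^{(r+1)}=\Phi(\mathbf g^{(r)}),$$

and we call it *undamped* when $\gamma=1$.

**Remark** *The undamped algorithm is (2.8)–(2.9) of LPLZ with three changes. We trim the ends of the index range, where data are sparse. We use a smooth kernel and a single bandwidth. We omit the weights $1/V$ from the link step, which changes nothing when $V$ is constant. Their sign convention for $g_1$ is inactive near the truth.*

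## 3 Asymptotic properties

The model is fixed as $n\to\infty$, and satisfies the following conditions.

(A1) $K$ is an infinitely differentiable symmetric density on $\mathbb R$, positive exactly on $(-1,1)$. The bandwidth $h$ is a constant multiple of $(\log n/n)^{1/5}$.

(A2) $\mathbf X$ has a continuous, strictly positive density on $[0,1]^d$.

(A3) The functions $m,g_1,\dots,g_d$ are nonconstant and twice continuously differentiable. At least two of the $\dot g_j$ have no zero, and $\dot m$ has finitely many zeros in $[u_-,u_+]$. The function $V$ is positive and infinitely differentiable near $m([u_-,u_+])$.

(A4) The error $\varepsilon=Y-m(U)$ satisfies $E(|\varepsilon|^k|\mathbf X)\le k!\,C^k$ for all $k\ge2$.

(A5) The function $\tau:\mathbb R\to[0,1]$ is infinitely differentiable, and $\bar J\subset(u_-,u_+)$. Every slice $\{x_j=x\}$ of the cube contains a point whose index lies in $J$.

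The link need not be monotone, and $V$ need not be the true variance function. The last part of (A5) holds when both trimmed end pieces are shorter than the range of every $g_j$. Unlike LPLZ, we do not assume that the population equations have a unique root or that an operator is invertible.

Let $w=\tau\dot m^2/V(m)$, and let $Q$ be the law of $\mathbf X$ reweighted in proportion to $w(U)$. Conditional laws given $U$ are unchanged by this reweighting. Define

$$\lambda=\sup_a\frac{E_Q\,\mathrm{Var}\{a_+(\mathbf X)\,|\,U\}}{\sum_{j=1}^d\mathrm{Var}_Q\{a_j(X_j)\}},\tag{3.1}$$

where $a$ ranges over square integrable tuples with nonzero denominator.

We measure distance from the truth by

$$D(\zeta)=\|\zeta-\mathbf g\|_\infty+\sigma_n\|\zeta^{(\ell)}\|_\infty,\qquad\sigma_n=h^\ell/n^2,\quad\ell=100,$$

where $\zeta^{(\ell)}$ is the $\ell$th derivative, and we put $\mathcal B=\{\zeta:D(\zeta)\le h^{5/4}\}$. The second term of $D$ is negligible for anything produced by a smoother with kernel $K$ and bandwidth $h$. Two properties of the algorithm are defined as follows.

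- It is **stable** if there are constants $C$ and $\kappa<1$ for which the following holds with probability tending to one. The map $\Phi$ has exactly one fixed point $\hat{\mathbf g}$ in $\mathcal B$, and $\|\hat{\mathbf g}-\mathbf g\|_\infty\le Ch^2$. For every start with $D(\mathbf g^{(0)})\le h^{4/3}$, the iterates stay in $\mathcal B$ and $\|\mathbf g^{(r)}-\hat{\mathbf g}\|_\infty\le C\kappa^r$.
- It is **unstable** if there is a fixed nonzero tuple $\xi$ of polynomials for which the following holds with probability tending to one. Each line parallel to $\xi$ contains at most one start whose iterates all stay in $\mathcal B$.

Any pilot estimator with uniform error $o_p(h^{4/3})$ gives an admissible start after local linear smoothing. An unstable algorithm leaves $\mathcal B$ after an arbitrarily small, continuously distributed perturbation of the start along $\xi$. When it first leaves, its uniform error is at least $\gamma h^{5/4}/2$, which is far above $h^2$.

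**Theorem 1** *Under Conditions (A1)–(A5), the algorithm is stable if $\gamma\lambda<2$ and unstable if $\gamma\lambda>2$. In the first case, the link estimate computed from $\hat{\mathbf g}$ satisfies $\sup_J|\hat m-m|=O_p(h^2)$. Moreover, $\lambda<d$.*

**Corollary 1** *Under Conditions (A1)–(A5), every step size $\gamma\le2/d$ gives a stable algorithm. In particular, the undamped algorithm is stable when $d=2$.*

For $d\ge3$, the question is whether the crude bound $d$ can be improved to 2. The next inequality does this.

**Proposition 1** *Let $Z_1,\dots,Z_d$ be independent with log-concave densities, and let $u$ be an interior point of the support of their sum $U$. For all $a_j$ that are square integrable given $U=u$,*

$$\mathrm{Var}\Big\{\sum_{j=1}^da_j(Z_j)\,\Big|\,U=u\Big\}\le2\sum_{j=1}^d\mathrm{Var}\{a_j(Z_j)\,|\,U=u\}.\tag{3.2}$$

**Theorem 2** *Assume Conditions (A1)–(A5). Suppose that all $g_j$ are strictly monotone and that $(Z_1,\dots,Z_d)$ has a density of the form*

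$$q(z_1+\cdots+z_d)\prod_{j=1}^d\pi_j(z_j),\tag{3.3}$$

*where $\pi_j$ is a log-concave density on the range of $g_j$. Then $\lambda<2$, so the undamped algorithm is stable.*

No shape condition is placed on $m$, $V$ or $q$, and $d$ is arbitrary.

If $\dot g_j(x_0)=0$ for some $x_0$, then $P\{|Z_j-g_j(x_0)|\le Ct^2\}\ge t/C$ for small $t$. In that case $Z_j$ has no bounded density, and hence no log-concave one. For independent covariates, the hypothesis of Theorem 2 therefore says simply that every $Z_j$ has a log-concave density. The next theorem shows that this class of components cannot be enlarged. It applies in particular to every non-monotone component.

**Theorem 3** *Let $d\ge3$. Let $X_1$ have a continuous positive density on $[0,1]$, and let $g_1$ be nonconstant and twice continuously differentiable. Suppose that $g_1(X_1)$ has no log-concave density. Then there is a binary response model satisfying (A2)–(A4), with $V(\mu)=\mu(1-\mu)$, such that:*

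*(i) the covariates are independent, and the first component is $g_1(X_1)$ up to the normalisation (2.1);*

*(ii) the other components are linear functions of truncated normal covariates, and the link is $m(u)=1/\{1+e^{-c(u-u_0)}\}$;*

*(iii) $\lambda>2$ for every $\tau$ satisfying (A5) that equals one on a certain compact subinterval of $(u_-,u_+)$.*

*Under (A1), the undamped algorithm is unstable for all such $\tau$.*

Finally, the stability in Theorem 2 is owed to the link step.

**Theorem 4** *Let $d\ge3$ and assume (A1) and (A4). Let $m$ be the identity, let $V\equiv1$, and let $g_1=\cdots=g_d$ be linear. Let $\mathbf X$ have density proportional to $\exp\{-c\sum_j(x_j-\bar x)^2\}$ on the cube, where $\bar x=\sum_jx_j/d$. Take $\tau(u)=\tau_0(u/u_+)$, where $\tau_0$ is a fixed even function for which (A5) holds.*

*The undamped algorithm is stable for every $c\ge0$. For all large $c$, it becomes unstable if $(\hat m,\hat\rho)$ is replaced by the true $(m,\dot m)$.*

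## 4 Examples

The rescaling needed for (2.1) does not affect $\lambda$, so we ignore it here. The proof of Theorem 3 shows that, for a binary response with the logistic link centred at $u_0$,

$$\liminf_{c\to\infty}\lambda\ \ge\ 1+\frac{\mathrm{Var}(Z_1|U=u_0)}{\sum_{j\ge2}\mathrm{Var}(Z_j|U=u_0)}.\tag{4.1}$$

**Example 1.** (*One cosine*). Let $\mathbf X$ be uniform on $[0,1]^3$, let $U=\cos(\pi X_1)+(X_2-\tfrac12)+(X_3-\tfrac12)$, and take $u_0=0$. Given $U=0$, the density of $Z_1$ is proportional to $(1-|z|)(1-z^2)^{-1/2}$. Given also $Z_1=z$, the variable $Z_2$ is uniform on an interval of length $1-|z|$ centred at $-z/2$. Since

$$\int_0^1\frac{z^2(1-z)}{\sqrt{1-z^2}}\,dz=\frac\pi4-\frac23,\qquad\int_0^1\frac{(1-z)^3}{\sqrt{1-z^2}}\,dz=\frac{5\pi}4-\frac{11}3,$$

the right side of (4.1) equals $1+(9\pi-24)/(12\pi-34)>2.15$. The undamped algorithm is thus unstable for steep logistic links. If $\cos(\pi X_1)$ is replaced by $1-2X_1$, it is stable for every link allowed by (A3).

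**Example 2.** (*Dependent designs*). An equicorrelated normal law for $(Z_1,\dots,Z_d)$, restricted to a cube, has the form (3.3) however close the correlation is to one. For a binary response, the form (3.3) also survives case-control sampling, which multiplies the design density by a function of $U$.

**Example 3.** (*The constants 2 and $2/d$*). Let $d\ge3$ and take independent covariates. Let $Z_2,\dots,Z_d$ be $N\{0,b/(d-1)\}$ variables truncated far in the tails. As the truncation recedes, the right side of (4.1) tends to

$$1+\frac{(d-1)\eta}{\eta+d-2},\qquad\eta=\mathrm{Var}(Z_1|U=u_0)/b,\tag{4.2}$$

where $\eta$ is computed without truncation (see Appendix B). Take $u_0=0$.

If $Z_1$ is uniform on $[-1,1]$ and $b\to0$, then $\eta\to1$ and (4.2) tends to 2. So the bound in Theorem 2 cannot be lowered.

If instead the law of $Z_1$ approaches equal masses at $\pm1$, then $\eta\to1/b$, and (4.2) is close to $d$ for small $b$. So every $\gamma\in(2/d,1]$ is unstable in some model with independent covariates.

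## 5 Discussion

Estimating the link keeps the undamped simultaneous iteration stable for log-concave components, in any dimension and under strong dependence of the form (3.3). Additive models are often used because an effect may be non-monotone, however, and such an effect is never log-concave. The step size $2/d$ removes the local risk and keeps every step in closed form.

The results are local, and they concern the algorithm of Section 2. We make no claim about distant starts, the untrimmed iteration or the boundary case $\gamma\lambda=2$. The contraction factor $\kappa$ depends on the model. Theorem 3 shows that a component that is not log-concave fails with *some* companions and links. It does not say that every model containing such a component is unstable.

## References

Anari, N., Liu, K. and Oveis Gharan, S. (2020). Spectral independence in high-dimensional expanders and applications to the hardcore model. arXiv:2001.00303.

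Barthe, F., Cordero-Erausquin, D., Ledoux, M. and Maurey, B. (2011). Correlation and Brascamp–Lieb inequalities for Markov semigroups. *Int. Math. Res. Not.*, **2011**, 2177–2216.

Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models (with discussion). *Ann. Statist.*, **17**, 453–555.

Carlen, E. A., Lieb, E. H. and Loss, M. (2004). A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.*, **14**, 487–520.

Efron, B. (1965). Increasing properties of Pólya frequency functions. *Ann. Math. Statist.*, **36**, 272–279.

Golub, G. H. and Pereyra, V. (1973). The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.*, **10**, 413–432.

Hastie, T. and Tibshirani, R. (1990). *Generalized Additive Models.* Chapman and Hall, London.

Horowitz, J. (2001). Nonparametric estimation of a generalized additive model with an unknown link function. *Econometrica*, **69**, 499–513.

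Horowitz, J. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.*, **35**, 2589–2619.

Horowitz, J. and Mammen, E. (2011). Oracle-efficient nonparametric estimation of an additive model with an unknown link function. *Econometric Theory*, **27**, 582–608.

Lin, H., Pan, L., Lv, S. and Zhang, W. (2017). An efficient estimation procedure for the generalized additive models with unknown link function. Manuscript dated 7 November 2017.

Mammen, E., Linton, O. and Nielsen, J. P. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.*, **27**, 1443–1490.

Ollivier, Y. (2009). Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.*, **256**, 810–864.

Opsomer, J. D. and Ruppert, D. (1997). Fitting a bivariate additive model by local polynomial regression. *Ann. Statist.*, **25**, 186–211.

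Peng, Z., Zhu, L. and Xie, Y. (2026). Efficient first-order methods for estimating generalized additive index models. arXiv:2605.29112.

Saumard, A. and Wellner, J. A. (2014). Log-concavity and strong log-concavity: a review. *Statist. Surv.*, **8**, 45–114.

Tibshirani, R. J. (2017). Dykstra's algorithm, ADMM, and coordinate descent: connections, insights, and extensions. *Adv. Neural Inf. Process. Syst.*, **30**.

Xia, Y. (2009). A note on the backfitting estimation of additive models. *Bernoulli*, **15**, 1148–1153.

Yu, K., Park, B. U. and Mammen, E. (2008). Smooth backfitting in generalized additive models. *Ann. Statist.*, **36**, 228–260.

## Appendix A: Notations

Let $p$, $p_U$ and $p_j(x,u)$ be the densities of $\mathbf X$, $U$ and $(X_j,U)$. Put $v=\tau\dot m/V(m)$, so that $w=v\dot m$, and extend both by zero outside $J$. Let $\omega_j(x)=\int w(u)p_j(x,u)\,du$.

Let $\mathcal C$ be the space of $d$-tuples of continuous functions on $[0,1]$, with the uniform norm. Let $\mathcal H$ be the Hilbert space of tuples with inner product $\langle a,b\rangle=\sum_jE_Q\{a_j(X_j)b_j(X_j)\}$. Define

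$$\Pi a(u)=E(a_+|U=u),\qquad (Aa)_j(x)=E_Q\{a_+-\Pi a(U)\,|\,X_j=x\},\qquad T=I-A,$$

$$(Na)_j=a_j-Ea_j(X_j)-g_j\sum_k\mathrm{Cov}\{a_k(X_k),Z_k\},\qquad M=N(I-\gamma A).$$

By (2.1), $N$ is a projection with kernel $\mathcal N=\{(c_j+tg_j)_{j\le d}:c_j,t\in\mathbb R\}$.

Give $\mathcal C\times\mathcal C$ the sum of the two uniform norms. Put $\iota a=(a,\sigma_na^{(\ell)})$ and $\mathbb M(a,b)=(Ma,(1-\gamma)b)$.

For a function $F$ of one observation, write $\mathbb S[F]=(nh)^{-1}\sum_iF(Y_i,\mathbf X_i)$. Finally, let $e_1=(1,0)'$ and

$$\mathbf k(t)=K(t)(1,t)',\qquad\mathbf K(t)=\mathbf k(t)(1,t),\qquad\Omega(x)=h^{-1}\int_0^1\mathbf K\{(y-x)/h\}\,dy.$$

For $h\le1/2$, the matrices $\Omega(x)$, $x\in[0,1]$, are uniformly positive definite.

## Appendix B: Proofs of Theorems

Three lemmas come first. Lemma 1 concerns the limiting operator, and Lemmas 2 and 3 connect it with the sample iteration. All three assume (A1)–(A5).

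**Lemma 1**

*(i) Each $p_j$ has a bounded version that is continuous in either argument as a map into $L_1$ of the other. The density $p_U$ is continuous, and positive on $(u_-,u_+)$. Each $\omega_j$ is continuous and positive.*

*(ii) $T$ is compact from $\mathcal H$ into $\mathcal C$. The operator $A$ is symmetric and nonnegative on $\mathcal H$, with norm $\lambda$. If $\lambda>1$, then $A$ has a continuous, $Q$-centred eigenvector with eigenvalue $\lambda$.*

*(iii) $\ker A=\mathcal N$ and $\lambda<d$.*

*(iv) $M-(1-\gamma)I$ is compact on $\mathcal C$. The spectral radius of $M$ is less than one if $\gamma\lambda<2$, and greater than one if $\gamma\lambda>2$.*

*Proof.* (i) Choose $k\ne j$ such that $\dot g_k$ has no zero, and change variables from $x_k$ to $u$. The resulting density of $(\mathbf X_{-k},U)$ is bounded. It is continuous except where $u-\sum_{l\ne k}g_l(x_l)$ is an endpoint of the range of $g_k$. For fixed $x_j$, this exceptional set is null in the remaining variables. It is also null for fixed $u$, because some $g_l$ with $l\ne k$ is strictly monotone. Dominated convergence gives the continuity statements.

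For interior $u$, this density is positive on a nonempty open set of $\mathbf x_{-k}$, so $p_U(u)>0$. Positivity of $\omega_j$ follows from (A2) and (A5), since $w$ has only finitely many zeros in $J$.

(ii) By (i), the norm of $\mathcal H$ is equivalent to the Lebesgue $L_2$ norm, and $\sup_J|\Pi a|\le C\|a\|_{\mathcal H}$. We have

$$\omega_j(x_j)(Ta)_j(x_j)=\int w(u)\Pi a(u)p_j(x_j,u)\,du-\sum_{k\ne j}\int a_k(x_k)w\{\mathbf g_+(\mathbf x)\}p(\mathbf x)\,d\mathbf x_{-j}.$$

So $T$ maps the unit ball of $\mathcal H$ to a bounded equicontinuous set.

Next, $\langle Aa,b\rangle=E_Q\mathrm{Cov}(a_+,b_+|U)$. This gives symmetry and nonnegativity. It also gives $\|A\|=\lambda$, since centring the $a_j$ leaves the form unchanged. If $\lambda>1$, then $1-\lambda$ is a nonzero spectral value of the compact operator $T$, and hence an eigenvalue. An eigenvector lies in the range of $T$, so it is continuous. It is orthogonal to constant tuples, so it is centred.

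(iii) Clearly $\mathcal N\subset\ker A$. Suppose $Aa=0$. Then $a=Ta$ is continuous, and $a_+=\Pi a(U)$ everywhere on $\{U\in J\}$. By (A5), $g_j(x)=g_j(x^*)$ implies $a_j(x)=a_j(x^*)$. Thus $a_j=b_j\circ g_j$ with $b_j$ continuous.

Consider the convex open set of points $z$ interior to the product of the ranges of the $g_j$ and satisfying $\sum z_j\in J$. On this set $\sum_jb_j(z_j)=\Pi a(\sum_jz_j)$. The distributional derivatives $\dot b_j(z_j)$ therefore coincide there for all $j$. As $d\ge2$, their common value is annihilated by every partial derivative, so it is a constant. By (A5), the set projects onto the interior of the range of each $g_j$. Hence $a\in\mathcal N$.

If $\lambda\ge d$, the eigenvector in (ii) gives equality throughout

$$\langle Aa,a\rangle\le E_Qa_+^2\le d\sum_jE_Qa_j^2.$$

Then $a_1(x_1)=\cdots=a_d(x_d)$ on the relatively open set $\{U\in J\}$. By (A5), each $a_j$ is locally constant on $[0,1]$. Being centred, it is zero, which is a contradiction.

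(iv) Compactness follows from (ii), since $I-N$ has finite rank. From $AN=A$ we get $MN=M$, and hence $M^r=N(I-\gamma A)^r$ for $r\ge1$. This operator vanishes on $\mathcal N$.

On the $A$-invariant complement $\mathcal C\cap\mathcal N^\perp$, the nonzero spectrum of $T$ consists of eigenvalues. By (ii) and (iii), they lie in $[1-\lambda,1)$. There the spectrum of $I-\gamma A$ is a compact subset of $\{1-\gamma\}\cup[1-\gamma\lambda,1)$, which proves the claim for $\gamma\lambda<2$.

If $\gamma\lambda>2$, take the eigenvector $a$ in (ii). Then $Na\ne0$ and $M(Na)=(1-\gamma\lambda)Na$. ∎

**Lemma 2** *Let $\mathcal F$ be a nonrandom class of bounded functions of $\mathbf X$, each vanishing outside a set of probability at most $Ch$. Suppose that $\mathcal F$ contains an $n^{-2}$-net for the uniform norm with at most $e^H$ elements, where $\log n\le H\le nh$. Then, with probability tending to one, every $F\in\mathcal F$ satisfies*

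$$|\mathbb S[F\varepsilon]|+|\mathbb S[F]-h^{-1}EF|\le C\{H/(nh)\}^{1/2}\|F\|_\infty+n^{-1}.\tag{B.1}$$

*Proof.* The variables $F\varepsilon$ and $F-EF$ are centred, with $k$th absolute moments at most $Ch\,k!\,(C\|F\|_\infty)^k$. By Bernstein's inequality, each of the two sample sums exceeds $C\|F\|_\infty\{(nhH)^{1/2}+H\}$ in absolute value with probability at most $2e^{-2H}$. Take a union bound over the net. Passing from the net to $\mathcal F$ costs at most $Cn^{-2}h^{-1}(1+n^{-1}\sum|\varepsilon_i|)=o_p(n^{-1})$. ∎

**Lemma 3** *There are nonrandom $\delta_n\to0$ such that, with probability tending to one, $\Phi$ is defined on $\mathcal B$ and all $\zeta,\zeta^*\in\mathcal B$ satisfy*

$$D(\Phi\zeta)+\sup_J|\hat m-m|\le C\{D(\zeta)+h^2\},\tag{B.2}$$

$$\|\iota(\Phi\zeta-\Phi\zeta^*)-\mathbb M\,\iota(\zeta-\zeta^*)\|\le\delta_n\|\iota(\zeta-\zeta^*)\|.\tag{B.3}$$

*Proof.* Let $\Delta=\|\zeta-\mathbf g\|_\infty+h^2$, so that $\Delta=o(h)$. Let $\alpha$ be a direction with $\|\iota\alpha\|\le1$, and let $\partial$ denote differentiation with respect to $\zeta$ along $\alpha$. Put

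$$t=(\hat U-u)/h,\qquad t^0=(U-u)/h,\qquad s=(X_j-x)/h.$$

All order terms are uniform in $\zeta$, $\alpha$, $u\in\bar J$ and $x\in[0,1]$.

*Step 1: the event on which we work.* Let $\mathcal W$ consist of the functions $\psi$, on $[0,1]$ or on $[u_--1,u_++1]$, with $\|\psi\|_\infty\le n$ and $\|\psi^{(\ell)}\|_\infty\le n^2h^{-\ell}$. It contains every $\zeta_j$ and $\alpha_j$. By interpolation between derivatives, its members have Lipschitz constant at most $Cn^2/h\le n^3$.

On cells of length $hn^{-9/\ell}$, a member of $\mathcal W$ is within $O(n^{-7})$ of its polynomial interpolant at $\ell$ equally spaced nodes. Rounding the nodal values gives an $O(n^{-7})$-net whose log-cardinality is $O(h^{-1}n^{0.09}\log n)=o(h^{-3/2})$.

We use Lemma 2 for two kinds of class.

- Classes indexed only by $u$ or $x$ allow $H=C\log n$. The factor multiplying $\|F\|_\infty$ in (B.1) is then $O(h^2)$.
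- The other classes below are indexed also by a bounded number of members of $\mathcal W$. They depend on their indices with Lipschitz constant at most $n^4$. They allow $H=h^{-3/2}$, and the factor is $O(h^{5/4})$.

Each function used is supported in a window $\{|U-u|\le3h\}$ or $\{|X_j-x|\le3h\}$. Since (B.1) is uniform, data-dependent members of $\mathcal W$ may be substituted into it.

We work on the event where these bounds hold and $\max_i|Y_i|\le\log^2n$. Applying (B.1) to $K(t^0/3)$ and $K(s/3)$ shows that every window of half-width $2h$ contains $O(nh)$ observations.

*Step 2: the size of one sweep.* The vector $\beta=(\hat m(u),h\hat\rho(u))'$ solves

$$\mathbb S[\mathbf k(t)\{Y-(1,t)\beta\}]=0.\tag{B.4}$$

Since $t-t^0=O(\Delta/h)=o(1)$, we have

$$G:=\mathbb S[\mathbf K(t)]=p_U(u)\,\mathrm{diag}\Big(1,\int z^2K(z)\,dz\Big)+o(1),$$

so $G^{-1}$ is bounded. Let $\beta^0=(m(u),h\dot m(u))'$. On the window, $Y-(1,t)\beta^0=\varepsilon+O(\Delta)$. Also,

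$$\mathbb S[\mathbf k(t)\varepsilon]=\mathbb S[\mathbf k(t^0)\varepsilon]+\mathbb S[\{\mathbf k(t)-\mathbf k(t^0)\}\varepsilon]=O(h^2+h^{1/4}\Delta).$$

Therefore $\hat m-m=O(\Delta)$ and $\hat\rho-\dot m=O(\Delta/h)$ on $\bar J$. As $v$ and $w$ are Lipschitz,

$$\hat v(\hat U)-v(U)=O(\Delta/h),\qquad\hat w(\hat U)-w(U)=O(\Delta/h).\tag{B.5}$$

Moreover, $Y-\hat m(\hat U)=\varepsilon+O(\Delta)$ whenever $\hat U\in\bar J$.

In the formula $\beta=G^{-1}\mathbb S[\mathbf k(t)Y]$, each differentiation in $u$ or along $\alpha$ costs at most a factor $Ch^{-1}$. Since $\tau$ and $V$ are smooth, derivatives of $\hat v$ of total order $k$ are bounded by $h^{-k-1}$ times a power of $\log n$. Hence $\hat v$, $d\hat v/du$ and $\partial\hat v$ all belong to $\mathcal W$.

For the component step, (B.1) and (B.5) give

$$G_j:=\mathbb S[\mathbf K(s)\hat w(\hat U)]=\omega_j(x)\Omega(x)+o(1),\qquad\mathbb S[\mathbf k(s)\hat v(\hat U)\varepsilon]=O(h^2+h^{1/4}\Delta).$$

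Let $\theta^0=(g_j(x),h\dot g_j(x))'$. On the window, $\zeta_j(X_j)-(1,s)\theta^0=O(\Delta)$. Equation (2.3) now yields $\theta-\theta^0=O(\Delta)$, so $\|f-\mathbf g\|_\infty=O(\Delta)$.

*Step 3: the derivative of the link step.* Differentiating (B.4), with $\partial t=\alpha_+/h$, gives

$$G\,\partial\beta=h^{-1}\mathbb S[\dot{\mathbf k}(t)\alpha_+\{Y-(1,t)\beta\}]-\hat\rho(u)\,\mathbb S[\mathbf k(t)\alpha_+].$$

The residual in the first term is $\varepsilon+O(\Delta)$, so that term is $O(h^{1/4}+\Delta/h)=o(1)$. In the second term, replace $t$ by $t^0$ and use (B.1) and Lemma 1(i). This gives $\mathbb S[\mathbf k(t)\alpha_+]=p_U(u)\Pi\alpha(u)e_1+o(1)$. Hence

$$\partial\hat m=-\dot m\,\Pi\alpha+o(1),\qquad h\,\partial\hat\rho=o(1).$$

Adding a constant to $\zeta_1$ only translates $\hat m$ and $\hat\rho$. The choice $\alpha=(1,0,\dots,0)$ therefore shows that $d\hat m/du=\dot m+o(1)$ and $h\,d\hat\rho/du=o(1)$.

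The functions $w\Pi\alpha$ are equicontinuous by Lemma 1(i). The chain rule thus gives

$$\hat v(\hat U)\,\partial\{\hat m(\hat U)\}=w(U)\{\alpha_+-\Pi\alpha(U)\}+o(1).\tag{B.6}$$

It also gives

$$\partial\{\hat v(\hat U)\}=(\partial\hat v)(\hat U)+\frac{d\hat v}{du}(\hat U)\,\alpha_+=O(h^{-1}),\qquad\partial\{\hat w(\hat U)\}=O(h^{-1}).\tag{B.7}$$

Both quantities in (B.7) vanish when $\hat U\notin J$.

*Step 4: the derivative of the component step.* Differentiating (2.3) and using Step 2, we get

$$\begin{aligned}G_j\,\partial\theta={}&\mathbb S\big[\mathbf k(s)\big(\hat w(\hat U)\alpha_j(X_j)-\hat v(\hat U)\,\partial\{\hat m(\hat U)\}\big)\big]\\&+\mathbb S\big[\mathbf k(s)\big(\partial\{\hat w(\hat U)\}\,O(\Delta)+\partial\{\hat v(\hat U)\}\{\varepsilon+O(\Delta)\}\big)\big].\end{aligned}$$

By (B.1) and (B.7), the second line is $O(\Delta/h+h^{1/4})=o(1)$. By (B.5) and (B.6), the first line equals

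$$\mathbb S\Big[\mathbf k(s)w(U)\Big\{\Pi\alpha(U)-\sum_{k\ne j}\alpha_k(X_k)\Big\}\Big]+o(1).$$

By (B.1) and equicontinuity of the functions $T\alpha$, this is $\omega_j(x)(T\alpha)_j(x)\Omega(x)e_1+o(1)$. Therefore $\partial f=T\alpha+o(1)$.

In the closed form of $\theta$, the variable $x$ enters only through $\mathbf k(s)$ and $\mathbf K(s)$. So the $\ell$th derivatives of $f$ and $\partial f$ are $O(h^{-\ell-1}\log^2n)$. After multiplication by $\sigma_n$, both are at most $n^{-1}$.

*Step 5: standardisation.* Write $\Phi\zeta=(y-\bar y)/\varsigma$, where $\bar y$ is the tuple of sample means and $\varsigma^2$ is the sum of the sample variances. The first two sample moments of the $Z_j$ are within $h^2$ of their expectations with probability tending to one. Hence $\bar y=O(\Delta)$ and $\varsigma=1+O(\Delta)$, and (B.2) follows. We also obtain

$$\sigma_n\|(\Phi\zeta)^{(\ell)}\|_\infty\le(1-\gamma/2)h^{5/4}.\tag{B.8}$$

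Next, $\partial y=(I-\gamma A)\alpha+o(1)$, $\|\iota\,\partial y\|\le C$, and

$$\partial\Phi=\frac{\partial y-\overline{\partial y}}{\varsigma}-\frac{y-\bar y}{\varsigma^3}\sum_k\widehat{\mathrm{Cov}}(y_k,\partial y_k).$$

In the sample covariances, $y_k$ may be replaced by $g_k$ at a cost $O(\Delta)$. Split $[0,1]$ into $O(h^{-1})$ windows and apply (B.1) on each. This shows that the sample means of $\partial y_k$ and $g_k\,\partial y_k$ are within $o(1)$ of their population values. Thus

$$\partial\Phi=M\alpha+o(1),\qquad\sigma_n(\partial\Phi)^{(\ell)}=(1-\gamma)\sigma_n\alpha^{(\ell)}+o(1).$$

Integrating along the segment from $\zeta^*$ to $\zeta$, which lies in the convex set $\mathcal B$, proves (B.3). ∎

**Proof of Theorem 1.**

The bound $\lambda<d$ is Lemma 1(iii). We work on the event of Lemma 3.

Suppose $\gamma\lambda<2$. Choose $\kappa_0<\kappa<1$ with $\kappa_0$ above the spectral radius of $\mathbb M$. The norm $|e|=\sup_{r\ge0}\kappa_0^{-r}\|\mathbb M^re\|$ is equivalent to $\|\cdot\|$, does not depend on $n$, and satisfies $|\mathbb Me|\le\kappa_0|e|$. By (B.3), for large $n$ the map $\Phi$ is $\kappa$-Lipschitz on $\mathcal B$ in the complete metric $|\iota(\zeta-\zeta^*)|$.

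Extend $\mathbf g$ to a $C^2$ tuple on $\mathbb R$ and convolve it with $h^{-1}K(\cdot/h)$. The result $\tilde{\mathbf g}$ has $D(\tilde{\mathbf g})=O(h^2)$, so (B.2) gives $|\iota(\Phi\tilde{\mathbf g}-\tilde{\mathbf g})|=O(h^2)$.

For a large constant $C$, consider the closed ball of radius $Ch^{4/3}$ about $\tilde{\mathbf g}$. It contains $\{D\le h^{4/3}\}$, lies in $\mathcal B$, and is mapped into itself. The contraction principle gives a fixed point within $O(h^2)$ of $\tilde{\mathbf g}$, and geometric convergence to it. The Lipschitz bound gives uniqueness in $\mathcal B$, and (B.2) gives the bound on $\hat m$.

Now suppose $\gamma\lambda>2$. The operator $\mathbb M-(1-\gamma)I$ is compact, and the spectral radius of $\mathbb M$ exceeds one. The spectral values of largest modulus are therefore finitely many isolated eigenvalues of $M$. Let $R$ be their Riesz projection, which is real and involves only the first factor of $\mathcal C\times\mathcal C$. There are constants $\Lambda>\Lambda^*>1$ and equivalent norms on the range and kernel of $R$ such that

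$$|\mathbb Me|\ge\Lambda|e|\ \text{ on the range},\qquad|\mathbb Me|\le\Lambda^*|e|\ \text{ on the kernel}.$$

By density, we can choose a polynomial tuple $\xi$ with $R(\xi,0)\ne0$.

Suppose that two orbits stay in $\mathcal B$ and that their starts differ by a nonzero multiple of $\xi$. Let $e_r$ be the image under $\iota$ of their difference at step $r$. Put $a_r=|Re_r|$ and $b_r=|e_r-Re_r|$. Then $a_0>0$ and $a_0\ge\vartheta b_0$, where $\vartheta>0$ does not depend on $n$ or on the starts. If $a_r\ge\vartheta b_r$, then (B.3) gives

$$a_{r+1}\ge(\Lambda-C\delta_n)a_r,\qquad\vartheta b_{r+1}\le(\Lambda^*+C\delta_n)a_r.$$

For large $n$, induction shows that $a_r\ge\vartheta b_r$ for all $r$ and that $a_r\to\infty$. This contradicts the boundedness of $\mathcal B$, so the algorithm is unstable. The size of the error on first leaving $\mathcal B$ follows from (B.8). ∎

**Proof of Proposition 1.**

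We use the following theorem of Efron (1965). If $W_1,\dots,W_k$ are independent with log-concave densities and $\phi$ is nondecreasing in each argument, then $E\{\phi(W_1,\dots,W_k)\,|\sum W_i=s\}$ is nondecreasing in $s$.

Work under the conditional law given $U=u$. It is log-concave, so it has finite moments. Consider the Hilbert space of centred tuples with $\|a\|^2=\sum_j\mathrm{Var}\{a_j(Z_j)|U=u\}$. Define

$$(Ba)_j(z)=E\Big\{\sum_{k\ne j}a_k(Z_k)\,\Big|\,Z_j=z,\,U=u\Big\}.$$

The operator $B$ is bounded and symmetric, and the left side of (3.2) equals $\|a\|^2+\langle Ba,a\rangle$. It suffices to show that $\|B\|\le1$.

By independence,

$$(Ba)_j(z)=\phi_j(u-z),\qquad\phi_j(s)=E\Big\{\sum_{k\ne j}a_k(Z_k)\,\Big|\sum_{k\ne j}Z_k=s\Big\}.\tag{B.9}$$

Suppose that every $a_k$ is $L$-Lipschitz on $\mathbb R$. Then both functions $\sum_{k\ne j}\{Lz_k\pm a_k(z_k)\}$ are nondecreasing in each argument. By Efron's theorem, $Ls\pm\phi_j(s)$ are nondecreasing, so $\phi_j$ is $L$-Lipschitz. Each $(Ba)_j$ therefore extends to an $L$-Lipschitz function on $\mathbb R$. By induction,

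$$\|B^ra\|^2\le L^2\sum_j\mathrm{Var}(Z_j|U=u)\qquad\text{for all }r.$$

When $\|a\|=1$, symmetry and the Cauchy–Schwarz inequality give $\|Ba\|^{2^r}\le\|B^{2^r}a\|$. Letting $r\to\infty$ shows that $\|Ba\|\le1$. Lipschitz tuples are dense, so $\|B\|\le1$.

The argument also shows that equality in (3.2), for a centred tuple $a$, forces $Ba=a$. ∎

**Proof of Theorem 2.**

Since the $g_j$ are strictly monotone, we may regard each $a_j$ as a function of $Z_j$. The factor $q$ cancels from the conditional law given $U$, so Proposition 1 applies with the densities $\pi_j$.

Suppose $\lambda\ge2$, and let $a$ be the eigenvector in Lemma 1(ii). Then

$$\lambda\sum_jE_Qa_j^2=E_Q\mathrm{Var}(a_+|U)\le2\sum_jE_Q\mathrm{Var}(a_j|U)\le2\sum_jE_Qa_j^2,$$

so equality holds throughout. Under $Q$, the law of $U$ is equivalent to Lebesgue measure on $J$. For almost every $u\in J$, the tuple $a$ is therefore conditionally centred and satisfies $Ba=a$.

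The function $\phi_j$ in (B.9) does not depend on $u$. Hence $a_j(z)=\phi_j(s)$ for almost every $(z,s)$ in a convex open set, namely the set where $z$ is interior to the range of $Z_j$, $s$ is interior to the range of $U-Z_j$, and $z+s\in J$. Both distributional partial derivatives of this common function vanish, so it is constant. By (A5), the set projects onto the interior of the range of $Z_j$. Thus every $a_j$ is constant, and hence zero.

This contradiction shows that $\lambda<2$, and Theorem 1 applies. ∎

**Proof of Theorem 3.**

We first prove (4.1). Let $u_0$ be interior, and let $\tau=1$ on a fixed neighbourhood of $u_0$. For the logistic link, $w=c^2\tau\,m(1-m)$. As $c\to\infty$, the law of $U$ under $Q$ therefore concentrates at $u_0$, uniformly over such $\tau$. By Lemma 1(i), the conditional moments of $Z_j$ are continuous at $u_0$, and they are bounded. Hence $E_Q\mathrm{Var}(Z_j|U)$ and $\mathrm{Var}_Q(Z_j)$ both tend to $\nu_j=\mathrm{Var}(Z_j|U=u_0)$.

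In (3.1), take $a_1=-tg_1$ and $a_j=g_j$ for $j\ge2$, where $t=\sum_{j\ge2}\nu_j/\nu_1$. Then $a_+=U-(1+t)Z_1$, so the ratio tends to

$$\frac{(1+t)^2\nu_1}{t^2\nu_1+t\nu_1}=1+\frac1t.$$

This is (4.1).

Now let $Z_2,\dots,Z_d$ be independent $N\{0,b/(d-1)\}$ variables, independent of $Z_1$, with sum $S$. Let $\varphi_b$ be the density of $U=Z_1+S$. Differentiating twice under the integral gives the second-order Tweedie formula

$$\eta:=\mathrm{Var}(Z_1|U=u_0)/b=1+b\,\frac{d^2\log\varphi_b}{du^2}(u_0).$$

The variables $Z_j-S/(d-1)$, $j\ge2$, are independent of $(Z_1,S)$. Also $\mathrm{Var}(S|U=u_0)=b\eta$. Hence

$$\sum_{j\ge2}\mathrm{Var}(Z_j|U=u_0)=\frac{b(\eta+d-2)}{d-1}.$$

So the right side of (4.1) equals (4.2). For $d\ge3$, this exceeds 2 exactly when $\eta>1$.

Suppose that $\eta\le1$ for all $b$ and $u_0$. Then every $\varphi_b$ is log-concave. A nondegenerate weak limit of log-concave laws on $\mathbb R$ has a log-concave density (see Saumard and Wellner, 2014). Letting $b\to0$ would therefore contradict the hypothesis on $Z_1$. So we may fix $b$ and $u_0$ with $\eta>1$.

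Truncate $Z_2,\dots,Z_d$ to $[-L,L]$. By dominated convergence, the conditional variances at $u_0$ tend to their untruncated values as $L\to\infty$. For large $L$, the point $u_0$ is interior and the right side of (4.1) exceeds 2.

Put $X_j=(Z_j+L)/(2L)$ for $j\ge2$. Conditions (A2)–(A4) hold, since there are at least two linear components. Now take $c$ large. Finally, centre and rescale to obtain (2.1). This preserves $\lambda$ and the logistic form of the link. ∎

**Proof of Theorem 4.**

The design density is proportional to

$$\exp\Big\{\frac cd\Big(\sum_jx_j\Big)^2\Big\}\prod_j\exp(-cx_j^2),$$

so stability follows from Theorem 2.

Now fix $(\hat m,\hat\rho)=(m,\dot m)$. Then $\hat v=\hat w=\tau\in\mathcal W$ and $\partial\hat m=\partial\hat\rho=0$. The proof of Lemma 3 applies with $\Pi$ replaced by zero. It gives (B.3) with $M$ replaced by

$$M_0=N(I-A_0),\qquad(A_0a)_j(x)=E_Q(a_+|X_j=x).$$

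As in Lemma 1(ii), $A_0$ is symmetric and $I-A_0$ is compact from $\mathcal H$ into $\mathcal C$. By the instability argument in the proof of Theorem 1, it suffices to find an eigenvalue of $M_0$ below $-1$.

The measure $Q$ is invariant under $\mathbf x\mapsto\mathbf 1-\mathbf x$. Hence $A_0$ preserves the space of $Q$-centred tuples that are even about $1/2$. As $c\to\infty$, the law of $\mathbf X$ converges weakly to the uniform law on the diagonal of the cube, while the weight $\tau(U)=\tau_0(2\bar X-1)$ does not depend on $c$. For $a_j(x)=(x-\tfrac12)^2$, centred under $Q$, it follows that

$$\frac{\langle A_0a,a\rangle}{\langle a,a\rangle}=\frac{\mathrm{Var}_Q(a_+)}{\sum_j\mathrm{Var}_Q(a_j)}\longrightarrow d\ge3.$$

For large $c$, the operator $A_0$ therefore has a continuous, even, $Q$-centred eigenvector $a$ with eigenvalue $\lambda_0>2$.

By parity, $\mathrm{Cov}\{a_k(X_k),Z_k\}=0$ for every $k$. So $Na$ differs from $a$ by a constant tuple, and $Na\ne0$. The operator $A_0$ maps constant tuples to constant tuples, and $N$ annihilates them. Hence $M_0(Na)=(1-\lambda_0)Na$ with $1-\lambda_0<-1$. ∎
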